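# Optimal Approximation Rates for Hard-Label Weighted KNN-Shapley from a Sorted Neighbor List

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of approximating Data Shapley to additive error $\varepsilon$ for a weighted, hard-label, binary $K$ nearest neighbor classifier and one validation point. The $N$ training points are given as a list sorted by distance, with random access, and weights have $W$ levels.

For $K\ge3$, $W>K$, sufficiently large $N/K$ and sufficiently small $\varepsilon$, the number of points that must be read is $\Theta(\min\{N,K/\varepsilon\})$ for deterministic algorithms and $\Theta(\min\{N,K\varepsilon^{-2/3}\})$ for randomized ones. The truncation of Wang, Mittal and Jia (2024) therefore reads an optimal number of points among deterministic methods, and randomization beats it.

Our algorithm attains the randomized bound. In $\widetilde O(K^3\varepsilon^{-2/3})$ arithmetic operations, independent of $N$ and polylogarithmic in $W$, it builds a structure that returns each value in polylogarithmic time. For fixed $K$ and $N\ge K\varepsilon^{-2/3}$, this runtime matches the lower bound up to logarithmic factors.

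## 1 Introduction

Data valuation assigns each training example a score for its effect on a learned model. The scores are used to pay data providers and to find faulty examples. Both uses tolerate small errors, so it matters how the cost of valuation depends on the accuracy requested.

**Shapley values of nearest neighbor models.** Data Shapley (Ghorbani and Zou, 2019; Jia et al., 2019b) scores an example by its Shapley value in a game whose players are the training points. Jia et al. (2019a) computed these scores in $O(N\log N)$ time for unweighted KNN and in $O(N^K)$ time for weighted KNN (WKNN).

**WKNN-Shapley.** For hard labels and $W$ weight levels, Wang, Mittal and Jia (2024) gave an exact $O(WK^2N^2)$ algorithm. Lyu and Peng (2026) improved it to $O(WK^2N)$. Wang et al. also gave a deterministic approximation that keeps the nearest $M^\star$ points and has error $O(K/M^\star)$. They found it far faster than Monte Carlo at the same error guarantee.

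**A question raised by Wang et al.: how cheap can the approximation be?** The cost of truncation grows as $1/\varepsilon$, and that of Monte Carlo as $1/\varepsilon^2$. The underlying dynamic program also pays a factor $W$, which is exponential in the number of bits of a weight. We ask for the best dependence on $\varepsilon$, and whether it can be reached without paying for $W$.

Our results concern binary hard-label classifiers and one validation point.

**Unconditional lower bounds (Section 4.1).** Let $K\ge3$ and $W>K$, with $N/K$ large and $\varepsilon$ small. To estimate just the values of the two nearest points, a deterministic algorithm must read $\Omega(\min\{N,K/\varepsilon\})$ labels, and a randomized one $\Omega(\min\{N,K\varepsilon^{-2/3}\})$. This holds even if all weights are known in advance and are nonincreasing in distance.

**A matching algorithm for all values at once (Section 4.2).** Given the sorted list, our randomized algorithm reads $O(K\varepsilon^{-2/3})$ points and runs in $\widetilde O(K^3\varepsilon^{-2/3})$ time. Each value is then available in polylogarithmic time. For fixed $K$ and weights with $\operatorname{polylog}N$ bits, all $N$ values can thus be written down to within $N^{-3/2}$ in near-linear time.

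**A barrier for algorithms that read everything (Section 4.3).** Writing down all values with our algorithm takes $\widetilde O(N+\varepsilon^{-2/3})$ time for fixed $K$. Already for $K=3$, lowering the exponent $2/3$ below $0.64$, while remaining polylogarithmic in $W$, would improve on the fastest 3SUM algorithm we know of.

## 2 Preliminaries

**Setup & Goal.** The training points $z_1,\dots,z_N$ are sorted by distance to the validation point, with ties broken by index. We identify $z_j$ with $j$. After scaling, each weight $w_j$ is an integer in $\{0,\dots,W-1\}$, where $W\ge2$. The *signed weight* $a_j$ is $w_j$ if $z_j$ has the validation label and $-w_j$ otherwise. We write $a(T)=\sum_{j\in T}a_j$ and $H(x)=\mathbb 1[x\ge0]$, and set $a_j=0$ for $j>N$. The goal is to estimate every Shapley value to within $\varepsilon$.

### 2.1 WKNN-Shapley

Let $\operatorname{top}_K(S)$ consist of the $\min(K,|S|)$ smallest indices in $S$. The utility function of Wang et al. is
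$$v(S)=H\big(a(\operatorname{top}_K(S))\big).$$

**Definition 1 (Shapley, 1953).** The value of $z_i$ is
$$\phi_i=\frac1N\sum_{S\subseteq[N]\setminus\{i\}}\binom{N-1}{|S|}^{-1}\big[v(S\cup\{i\})-v(S)\big].$$

By the beta integral, this equals Owen's (1972) expression
$$\phi_i=\int_0^1\mathbb E_p\big[v(S\cup\{i\})-v(S)\big]\,dp,\tag{1}$$
where $S$ contains each other point independently with probability $p$.

### 2.2 Cost Model

An algorithm knows $N,K,W$ and $\varepsilon$. A *probe* at position $j$ reveals $a_j$. Printing $N$ numbers takes linear time, so we allow the output to be a rule that each data owner can evaluate.

**Definition 2.** A *valuation rule* is a data structure that evaluates a function $\Phi(i,a)$ without further probes. It is *$\varepsilon$-accurate* if $|\Phi(i,a_i)-\phi_i|\le\varepsilon$ for all $i\in[N]$.

**Remark 1 (Runtime convention).** As in the earlier work, arithmetic operations have unit cost. So do random draws. The notation $\widetilde O$ hides powers of $\log(KW/(\varepsilon\beta))$, where $\beta$ is the failure probability. Computing and sorting the distances is not included. If that work is charged, the probe bounds still measure how many training labels must be inspected.

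### 2.3 Baseline Algorithms

| Method | Points read | Runtime |
|---|---|---|
| Permutation sampling (Jia et al., 2019a) | $N$ | $\widetilde O(N/\varepsilon^2)$ |
| Truncation (Wang et al., 2024) | $O(K/\varepsilon)$ | $O(WK^3N/\varepsilon)$ |
| Exact (Lyu and Peng, 2026) | $N$ | $O(WK^2N)$ |
| The previous two combined | $O(K/\varepsilon)$ | $O(WK^3/\varepsilon)$ |
| **Theorem 8** | $O(K\varepsilon^{-2/3})$ | $\widetilde O(K^3\varepsilon^{-2/3})$ |

The failure probability is constant, and the point being valued is not counted as read. The last two rows produce a valuation rule.

## 3 Obstacles to a Faster Approximation

Coalitions whose $K$th neighbor has rank above $M$ carry total Shapley weight $O(K/M)$. Truncation discards them. Sampling them instead takes about $(K/(M\varepsilon))^2$ samples of $K$ points each, which suggests taking $M\approx K\varepsilon^{-2/3}$. It remains to process the first $M$ points in time nearly linear in $M$.

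**Challenge #1: too many weight sums.** An exact table has $\Theta(KW)$ entries for each prefix of the list. Keeping $1/\delta$ quantiles instead gives error $\delta$, but doing so for every prefix costs $M/\delta$. **Solution #1: shared quantile tables.** We attach tables to dyadic intervals, give short distant intervals few entries, and combine tables by hashing and fast Fourier transforms. For fixed $K$, all prefixes together cost $\widetilde O(M+1/\delta)$.

**Challenge #2: the affordable tables are too coarse.** Our budget allows only $\delta\approx\varepsilon^{2/3}$, whereas the nearest points need accuracy $\varepsilon$. **Solution #2: sample the error of the dynamic program.** Along a random path through the recursion, we add up the amounts by which the tables violate it. The sum is an unbiased estimate of the table error and has magnitude at most $\delta$. About $\delta^2/\varepsilon^2=\varepsilon^{-2/3}$ paths therefore suffice. At rank $L$, each path costs $L$ times more and $L$ points need correction, but $L^2$ times fewer paths are required.

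## 4 Optimal Approximation of WKNN-Shapley

All proofs are in Appendix C.

### 4.1 Lower Bounds

Consider the instances
$$a_1=-K,\qquad a_2=K-2,\qquad a_3,\dots,a_N\in\{-1,+1\}.\tag{2}$$
For $K\ge3$ their weights are nonincreasing, and they differ only in their labels.

**Intuition.** Point 1 outweighs any $K-1$ of the unit-weight points. Point 2 wins alongside $K-1$ of them exactly when at least one is positive. Hiding many positive labels near rank $L$ thus changes $\phi_2-\phi_1$ by about $K/L$. Scattering them at density about $1/K$ makes it fluctuate by about $(K/L)^{3/2}$. Setting these quantities equal to $\varepsilon$ gives the two bounds.

**Theorem 3.** There is an absolute constant $C$ such that the following holds for $K\ge3$, $W>K$, $N\ge CK$ and $\varepsilon\le1/C$. Suppose an algorithm estimates both $\phi_1$ and $\phi_2$ to within $\varepsilon$ on every instance (2).

1. If it is deterministic, it makes $\Omega(\min\{N,K/\varepsilon\})$ probes in the worst case.
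2. If it is randomized and succeeds with probability at least $2/3$, it makes $\Omega(\min\{N,K\varepsilon^{-2/3}\})$ probes in the worst case.

### 4.2 A Matching Algorithm

#### 4.2.1 One Counting Problem for All Points

For $m>K$, define
$$c_m=\frac1{m\binom{m-1}{K}},\qquad q(m)=c_m\binom{m-1}{K-1}=\frac1{m-K}-\frac1m.$$
For integers $x\ge2K$, telescoping gives
$$\sum_{m>x}q(m)=\sum_{j=0}^{K-1}\frac1{x-j}\le\frac{2K}{x}.\tag{3}$$

We start from a form of the formula of Wang et al. The zero-weight points beyond $N$ absorb its separate terms for small coalitions.

**Lemma 4.** We have $\phi_i=\sum_{m>\max(i,K)}\Delta_i(m)$, where the sum extends to infinity and
$$\Delta_i(m)=c_m\sum_{\substack{T\subseteq[m-1]\setminus\{i\}\\|T|=K-1}}\big[H(a(T)+a_i)-H(a(T)+a_m)\big].$$
In particular, $|\Delta_i(m)|\le q(m)$.

We express these terms through counts that do not depend on $i$:
$$E_k(m,s)=\sum_{T\subseteq[m],\,|T|=k}H(s+a(T)).$$
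Grouping subsets by their largest element gives
$$E_0(m,s)=H(s),\qquad E_k(m,s)=\sum_{t=1}^mE_{k-1}(t-1,s+a_t).\tag{4}$$

Removing $i$ from these counts takes an alternating sum, which could amplify errors exponentially in $K$. We avoid this by summing in the direction in which the binomial coefficients decrease. Let
$$J(m)=\begin{cases}\{0,\dots,K-1\}&m\ge2K,\\ \{K,\dots,m-1\}&K<m<2K,\end{cases}\qquad \sigma_k=\begin{cases}(-1)^{K-1-k}&k<K,\\(-1)^{k-K}&k\ge K.\end{cases}$$
Put $q_k(m)=c_m\binom{m-1}{k}$ and $Q(m)=\sum_{k\in J(m)}q_k(m)$.

**Lemma 5.** For $m>\max(i,K)$,
$$\Delta_i(m)=c_m\sum_{k\in J(m)}\sigma_k\Big[E_k\big(m-1,(K-k)a_i\big)-E_k\big(m-1,(K-1-k)a_i+a_m\big)\Big].\tag{5}$$
Moreover,
$$Q(m)\le\frac{2K}{m\,(|m-2K|+2)}.$$

#### 4.2.2 Approximate Dynamic Programming

For $m\ge k$, write $F_k(m,s)=E_k(m,s)/\binom mk$. Given approximations $\widehat E_k$, define $\widehat F_k$ in the same way. The *residual* measures the failure of (4):
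$$\rho_k(m,s)=\binom mk^{-1}\Big[\sum_{t=1}^m\widehat E_{k-1}(t-1,s+a_t)-\widehat E_k(m,s)\Big].$$

Fix $M=2^h\ge2$ and an integer $R\ge M$. Until these parameters are chosen, $\widetilde O$ also hides powers of $\log R$.

**Theorem 6.** From $a_1,\dots,a_M$, one can build in $\widetilde O(KR)$ time a structure that evaluates functions $\widehat E_k(m,s)$ in $\widetilde O(1)$ time, for $0\le k\le2K$, $0\le m<M$ and $s\in\mathbb Z$. They agree with $E_k$ when $k=0$ or $m<k$. With probability at least $1-\beta$,
$$|\rho_k(m,s)|\le(4k-2)h/R\quad\text{for all }1\le k\le2K,\ k\le m<M,\ s\in\mathbb Z.$$

#### 4.2.3 Sampling the Remaining Error

Set $\delta=8K^2h/R$.

**Lemma 7.** Suppose the residual bounds of Theorem 6 hold. Fix $k\le2K$, $k\le m<M$ and $s$. Draw a uniform subset $\{t_1<\dots<t_k\}$ of $[m]$, set $t_{k+1}=m+1$, and let
$$Y=\sum_{j=1}^k\rho_j\Big(t_{j+1}-1,\ s+\sum_{u=j+1}^ka_{t_u}\Big).$$
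Then $\mathbb EY=F_k(m,s)-\widehat F_k(m,s)$ and $|Y|\le\delta$. In particular, $|F_k-\widehat F_k|\le\delta$. One sample of $Y$ costs $\widetilde O(Km)$ time.

#### 4.2.4 The Full Algorithm

We split the sum in Lemma 4 at $B\approx K\varepsilon^{-1/3}$ and $M\approx K\varepsilon^{-2/3}$. Terms with $m\le B$ use the tables with a sampled correction. Terms with $B<m\le M$ use tables alone, and terms with $m>M$ use sampling alone. Appendix B specifies the algorithm.

**Theorem 8.** For every $K\ge1$, $\varepsilon\in(0,1)$ and $\beta\in(0,1/3]$, the algorithm makes $O(\min\{N,K\varepsilon^{-2/3}\log(1/\beta)\})$ nonadaptive probes and runs in $\widetilde O(K^3\varepsilon^{-2/3})$ time. With probability at least $1-\beta$, it outputs an $\varepsilon$-accurate valuation rule. Each evaluation takes $\widetilde O(1)$ time. The weights need not be monotone.

By Lemma 4 and (3), truncating at $m=\lceil2K/\varepsilon\rceil$ gives a deterministic $\varepsilon$-accurate rule. Both parts of Theorem 3 are therefore tight.

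**Corollary 9.** Under the assumptions of Theorem 3, the probe complexity of building an $\varepsilon$-accurate rule is $\Theta(\min\{N,K/\varepsilon\})$ deterministically, and $\Theta(\min\{N,K\varepsilon^{-2/3}\})$ with success probability $2/3$.

**Remark 2 (Fairness properties).** Run the algorithm with accuracy $\varepsilon/2$ and move each output toward zero by $\varepsilon/2$, stopping at zero. On the success event, the result is $\varepsilon$-accurate and lies between $0$ and $\phi_i$. Null players then receive exactly zero. Symmetric players receive values within $\varepsilon$ of each other, but we do not guarantee equality.

### 4.3 Algorithms That Read the Whole Dataset

When $\varepsilon^{-2/3}$ exceeds $N$, counting probes no longer explains our runtime. For this regime we give a reduction from 3SUM. That problem asks whether three sets of $n$ integers of magnitude $n^{O(1)}$ contain one element each with sum zero.

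**Theorem 10.** Let $K=3$, and let the weights be nonincreasing. Suppose all $N$ values can be estimated to within $\varepsilon$, with probability $2/3$, in time $(N+\varepsilon^{-\alpha})\operatorname{polylog}(NW/\varepsilon)$. Then 3SUM has a randomized algorithm with runtime $n^{\max(1,3\alpha)}\operatorname{polylog}n$.

**Remark 3 (Strength of the barrier).** Our exponent $\alpha=2/3$ corresponds to quadratic time for 3SUM. Alman and Vassilevska Williams (2026) showed that quadratic time is not optimal, so Theorem 10 does not establish optimality in this regime. The best exponent we know of is just above $1.92$ (arXiv:2612.10907). Any $\alpha<0.64$ would improve it.

## 5 Conclusion

For binary hard-label WKNN in the parameter range of Theorem 3, we determined up to constant factors how many points an approximation of Data Shapley must read. For fixed $K$ and $N\ge K\varepsilon^{-2/3}$, we also determined the randomized runtime after sorting, up to logarithmic factors. A factor of $K^2$ remains between our runtime and the lower bound, and the best exponent for smaller $N$ is open. The results are asymptotic, and we have not evaluated the algorithm experimentally.

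## A Extended Related Works

**Weighted KNN valuation.** Lemma 4 and recursion (4) are reformulations of results of Wang et al. (2024). Lyu and Peng (2026) share one exact table among all points by subtracting the subsets that contain a given point, a device they trace to Mann and Shapley (1962). Lemma 5 uses the same device and adds a stability bound. The approximation of Lyu and Peng for continuous weights covers squared loss and soft labels, rather than the discontinuous utility studied here. Zhang et al. (2025) obtain near-linear time for a different game, defined by duplicating points. Zhang et al. (2026) treat Banzhaf values.

**Techniques.** Storing quantiles in a counting recursion is familiar from approximate knapsack counting (Gopalan et al., 2011). Lemma 12 combines three known tools:

- the reduction of an inequality to equalities on binary prefixes (Vassilevska Williams and Williams, 2013);
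- approximate convolution modulo random primes (see Fischer et al., 2024);
- the minimum over repeated hashes (Cormode and Muthukrishnan, 2005).

Lemma 7 is an instance of martingale control variates (Henderson and Glynn, 2002). The exponents $1$ and $2/3$ also separate deterministic from randomized integration of monotone functions (Novak, 1992).

To our knowledge, the lower bounds, the shared tables of Lemma 13, and the resulting algorithm are new.

## B Details of the Algorithm

### B.1 Quantile Tables

For a probability distribution $\mu$ on $\mathbb Z$, write $\mu[s]=\Pr_{X\sim\mu}(s+X\ge0)$ and $\|\mu-\nu\|=\sup_s|\mu[s]-\nu[s]|$. An *$n$-list* is the uniform distribution on a sorted list of $n$ integers, with repetitions allowed. A distribution is *accessible* if $\mu[s]$ can be evaluated in $\widetilde O(1)$ time. Sorted atoms with prefix sums give such access.

**Lemma 11 (Compression).** Let $\mu$ be supported on $[-U,U]$, and let $|f(s)-\mu[s]|\le\eta$ for all integers $s$ in this range. With $O(n\log(2U))$ evaluations of $f$, one can find an $n$-list $\nu$ on $[-U,U]$ with $\|\mu-\nu\|\le\eta+1/n$.

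**Lemma 12 (Convolution).** Let $\mu,\nu$ be accessible distributions on $[-U_1,U_1]$ and $[-U_2,U_2]$, where $U=U_1+U_2=O(KW)$. In $\widetilde O(n)$ time, one can find a $4n$-list $\xi$ on $[-U,U]$ such that $\|\xi-\mu*\nu\|\le1/n$ with probability at least $1-\beta$.

The *dyadic intervals* $I=(l,r]$ are the nodes of the complete binary tree on $[M]$. For $m<M$, let $\mathcal P(m)$ be the partition of $[m]$ into at most $h$ maximal dyadic intervals. For $k\ge1$, define
$$n_I=\Big\lceil\frac{R|I|}{r}\Big\rceil,\qquad Z_k(I)=\sum_{t\in I}\binom{t-1}{k-1}\le\frac{k|I|}{r}\binom rk.\tag{6}$$
For intervals of one length, the ratios $|I|/r$ are $1,\frac12,\frac13,\dots$. Since $R\ge M$, it follows that $\sum_In_I=O(Rh^2)$.

A *level-$k$ table* stores an $n_I$-list $\mu_{k,I}$ on $[-kW,kW]$ for each $I$ with $Z_k(I)>0$. It represents
$$\widehat E_k(m,s)=\sum_{I\in\mathcal P(m)}Z_k(I)\,\mu_{k,I}[s].$$
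The level-$0$ table represents $\widehat E_0(m,s)=H(s)$.

**Lemma 13 (One step for all intervals).** Suppose we are given a level-$k$ table with $k\le2K$, and numbers $\lambda_m\ge0$ and integers $|d_m|\le W$ for $m\in[M]$. Let $\Lambda(I)=\sum_{m\in I}\lambda_m\binom{m-1}k$. In $\widetilde O(R)$ total time, one can compute an $n_I$-list $\nu_I$ on $[-(k+1)W,(k+1)W]$ for every dyadic $I$ with $\Lambda(I)>0$. With probability at least $1-\beta$, for all such $I$ and all $s$,
$$\Big|\Lambda(I)\nu_I[s]-\sum_{m\in I}\lambda_m\widehat E_k(m-1,s+d_m)\Big|\le\Lambda(I)\Big(\frac2{n_I}+\frac{2kh}R\Big).$$

### B.2 Pseudo-code

Let $B$ and $M=2^h$ be the least powers of two with $B\ge4K\varepsilon^{-1/3}$ and $M\ge8K\varepsilon^{-2/3}$. Set
$$R=\lceil192K^2h\varepsilon^{-2/3}\rceil,\qquad M'=\max\{2M,\lceil16K/\varepsilon\rceil\}.$$
Then $4K\le B\le M\le R$ and $\delta\le\varepsilon^{2/3}/24$.

1. **Tables.** Read $a_1,\dots,a_M$ and build the tables of Theorem 6.

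2. **Near terms ($m\le B$).** For each $i<B$, sum (5) over $\max(i,K)<m\le B$, with $\widehat E$ in place of $E$. Then correct each block $(L,2L]$, for $L=1,2,4,\dots,B/2$, that contains such an $m$:
   - Let $Q_{i,L}$ be the sum of $Q(m)$ over these $m$ in the block.
   - Draw such an $m$ and a $k\in J(m)$ with joint probability $q_k(m)/Q_{i,L}$.
   - Use Lemma 7 to draw $Y$ and $Y'$ for the two counts in (5).
   - Add the average of $n_L$ independent copies of $\sigma_kQ_{i,L}(Y-Y')$. The number $n_L$ is set in Appendix C.4.

3. **Middle terms ($B<m\le M$).** For each $k<K$, apply Lemma 13 with $\lambda_m=c_m$ for $m>B$ and $\lambda_m=0$ otherwise. Do this once with $d_m=0$ and once with $d_m=a_m$. For each $i<M$, split $(\max(i,B),M]$ into at most $h$ dyadic intervals, and read the sum of (5) from the resulting lists.

4. **Far terms ($m>M$).** Let $\bar q=\sum_{M<m\le M'}q(m)$. Draw $O(\varepsilon^{-2/3}\log(1/\beta))$ independent pairs $(m,T)$. Here $m\in(M,M']$ has probability $q(m)/\bar q$, and $T$ is a uniform $(K-1)$-subset of $[m-1]$. With $\widehat\Pr$ denoting frequency in this sample, the far estimate is
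$$\bar q\,\Big[\widehat\Pr\big(m>i,\ a(T)\ge-a_i\big)-\widehat\Pr\big(m>i,\ a(T)+a_m\ge0\big)\Big].\tag{7}$$

5. **Output.** Store the near and middle estimates for $i<M$. Store the points $(m,a(T))$ and $(m,a(T)+a_m)$ in two range trees. On query $(i,a_i)$, return (7) plus the stored estimates for $i$, if any.

## C Missing Proofs

### C.1 The Lower Bounds

**Proof of Theorem 3.** Put $\kappa=K-1\ge2$ and $n=N-2$. Renumber the unit-weight points as $1,\dots,n$, and call such a point *marked* if its signed weight is $+1$.

*The difference of the two values.* Apply (1) to $z_1$ and to $z_2$, conditioning in each case on the presence of the other. Subtracting gives
$$\Psi:=\phi_2-\phi_1=\int_0^1\mathbb E_p\big[v(S\cup\{z_2\})-v(S\cup\{z_1\})\big]\,dp,$$
where $S$ is a $p$-random set of unit-weight points.

We always have $v(S\cup\{z_1\})=0$. If $|S|<\kappa$, then $v(S\cup\{z_2\})=1$. Otherwise its vote total is $2t-1$, where $t$ is the number of marks in $\operatorname{top}_\kappa(S)$. Hence, up to an additive constant independent of the labels,
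$$\Psi=\sum_{T\subseteq[n],\,|T|=\kappa}\omega(T)\,\mathbb 1[T\text{ contains a mark}],\qquad\omega(T)=\int_0^1p^\kappa(1-p)^{\max T-\kappa}dp.$$
The sets with maximum $m\ge\kappa$ have equal weights, with total $\kappa/(m(m+1))$.

*Two estimates.* Fix an integer $L$ with $\kappa\le L\le n/4$. We place marks only in $G=(L,2L]$. For $j\in G$,
$$\omega\{T:j\in T\}=\frac{\kappa}{j(j+1)}+\sum_{m=j+1}^n\frac{\kappa(\kappa-1)}{(m-1)m(m+1)}.$$
Extending the sum to infinity bounds this above by $\kappa(\kappa+1)/(2j(j+1))$. Keeping only $2L<m\le4L$ bounds it below by $\kappa(\kappa-1)/(32L^2)$. Therefore
$$\frac{\kappa^2}{64L^2}\le\omega\{T:j\in T\}\le\frac{\kappa^2}{L^2}.\tag{8}$$

Next, let $G'\subseteq G$ with $|G'|\ge L/2$. For $2L<m\le4L$, a uniform $(\kappa-1)$-subset of $[m-1]$ meets $G'$ with probability at least $|G'|/(m-1)\ge1/8$. Thus
$$\omega\{T:T\cap G'\ne\emptyset\}\ge\frac\kappa8\Big(\frac1{2L+1}-\frac1{4L+1}\Big)\ge\frac{\kappa}{60L}.\tag{9}$$

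*Deterministic algorithms.* Take $L=\lfloor\min\{n/4,\kappa/(250\varepsilon)\}\rfloor$, which is at least $\kappa$ for large $C$. Suppose the algorithm makes at most $L/2$ probes on the instance without marks. Mark all unprobed points of $G$. The output is unchanged, but by (9), $\Psi$ increases by more than $4\varepsilon$. The output cannot be accurate on both instances, so more than $L/2$ probes are needed.

*Randomized algorithms.* Take
$$L=\lfloor\min\{n/4,\kappa\varepsilon^{-2/3}\}\rfloor,\qquad\zeta=(\kappa/L)^{3/2}\ge\varepsilon,\qquad\gamma=2^{13}\sqrt{\kappa/L}.$$
For large $C$ we have $\gamma\le1$. Mark the points of $G$ independently with probability $\theta$, where $\theta$ is either $\theta_0=1/(4\kappa)$ or $\theta_1=(1+\gamma)\theta_0$.

For $\theta\le1/(2\kappa)$, we have $(1-\theta)^\kappa\ge1/2$. By (8),
$$\frac{d}{d\theta}\mathbb E_\theta\Psi=\sum_T\omega(T)\,|T\cap G|\,(1-\theta)^{|T\cap G|-1}\ge\frac{\kappa^2}{128L}.$$
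The two means therefore differ by at least $\gamma\kappa/(512L)=16\zeta$.

Changing one mark changes $\Psi$ by at most $\kappa^2/L^2$, again by (8). The Efron–Stein inequality gives
$$\operatorname{Var}_\theta\Psi\le L\,\theta(1-\theta)\,\kappa^4/L^4\le\zeta^2/2.$$
By Chebyshev's inequality, $\Psi$ is within $4\zeta$ of its mean with probability at least $31/32$. The algorithm's estimate of $\Psi$ is then within $6\zeta$ of that mean with probability at least $2/3-1/32>5/8$. These two intervals are disjoint, so the two output distributions have total variation distance at least $1/4$.

Each new probe in $G$ adds at most
$$\mathrm{KL}\big(\mathrm{Ber}(\theta_1)\,\|\,\mathrm{Ber}(\theta_0)\big)\le\frac{(\theta_1-\theta_0)^2}{\theta_0(1-\theta_0)}\le\frac{2^{25}}L$$
to the divergence between the transcripts. Other probes add nothing. By the chain rule, this holds for adaptive algorithms too. Pinsker's inequality requires total divergence at least $2(1/4)^2$. The algorithm thus needs at least $2^{-28}L$ probes. ∎

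### C.2 The Counting Formulas

**Proof of Lemma 4.** In (1), extend $S$ to a $p$-random subset of all positive integers other than $i$. The added points have zero weight and come last, so no vote total changes.

For $p>0$, the set $S$ almost surely has a $K$th smallest element $m$. Let $T$ consist of its $K-1$ smaller elements. If $m<i$, adding $i$ changes nothing. If $m>i$, then $m>K$, and $i$ replaces $m$ in the vote. A given such pair $(T,m)$ has probability $p^K(1-p)^{m-1-K}$, whose integral is $c_m$. ∎

**Proof of Lemma 5.** Fix $s$, and let
$$e_k=\sum_{T\subseteq[m-1]\setminus\{i\},\,|T|=k}H\big(s+(K-1-k)a_i+a(T)\big).$$
Note that $e_{-1}=e_{m-1}=0$. Separating subsets according to whether they contain $i$ gives
$$E_k\big(m-1,s+(K-1-k)a_i\big)=e_k+e_{k-1}.$$
For either choice of $J(m)$, the sum $\sum_{k\in J(m)}\sigma_k(e_k+e_{k-1})$ telescopes to $e_{K-1}$. Taking $s=a_i$ and $s=a_m$ proves (5).

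If $m\ge2K$, then $q_{K-1}(m)=q(m)$. Each decrease of $k$ multiplies $q_k(m)$ by at most $(K-1)/(m-K+1)$. Hence
$$Q(m)\le\frac K{m(m-K)}\cdot\frac{m-K+1}{m-2K+2}\le\frac{2K}{m(m-2K+2)}.$$
If $m<2K$, then $q_K(m)=1/m$. Each increase of $k$ multiplies $q_k(m)$ by at most $(m-1-K)/(K+1)$. Hence $Q(m)\le(K+1)/(m(2K-m+2))$, which is within the claimed bound. ∎

### C.3 The Tables

**Proof of Lemma 11.** Set $f(-U-1)=0$ and $f(U)=1$, which are the exact values. For each $j\in[n]$, bisection finds $s_j\in[-U,U]$ with
$$f(s_j-1)<j/n\le f(s_j).$$
This does not require $f$ to be monotone. Let $\nu$ be the list of the numbers $-s_j$, so that $\nu[s]=|\{j:s_j\le s\}|/n$.

Since $\mu[\cdot]$ is nondecreasing, $s_j\le s$ implies $j/n\le\mu[s]+\eta$, and $s_j>s$ implies $j/n>\mu[s]-\eta$. Therefore $\mu[s]-\eta-1/n\le\nu[s]\le\mu[s]+\eta$. ∎

**Proof of Lemma 12.** Compress $\mu$ and $\nu$ to $4n$-lists, and let $X,Y$ be independent draws from them. This changes the convolution by at most $2/(4n)$. We build a structure that evaluates $\Pr(X+Y+s\ge0)$ to within $1/(4n)$, in $\widetilde O(1)$ time, for all $|s|\le U$. One more application of Lemma 11 then finishes the proof.

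*Reduction to point probabilities.* For an integer $x$, let $x_j=\lfloor x/2^j\rfloor$ and $b_j(x)=x_j-2x_{j+1}\in\{0,1\}$. Put $D_j=X_j+Y_j+s_j$. Then
$$D_j=2D_{j+1}+b_j(X)+b_j(Y)+b_j(s).$$
So $H(D_j)-H(D_{j+1})$ is the indicator of the event
$$D_{j+1}=-1\quad\text{and}\quad b_j(X)+b_j(Y)+b_j(s)\ge2.$$
Let $g_j(x)=3x_{j+1}+b_j(x)$. The sum $V_j=g_j(X)+g_j(Y)$ determines both $X_{j+1}+Y_{j+1}$ and $b_j(X)+b_j(Y)$. The event therefore says that $V_j$ equals one of at most two integers, which are determined by $s$ and have magnitude $O(U)$.

Let $\ell$ be the least integer with $2^\ell>U$. Then $X_\ell,Y_\ell\in\{-1,0\}$, so $\mathbb EH(D_\ell)$ can be computed exactly. By telescoping, $\mathbb EH(D_0)$ is this number plus at most $2\ell$ probabilities of the form $\Pr(V_j=t)$.

*Estimating point probabilities.* Choose $p$ uniformly among the first $C'n\ell^2$ primes, for a large constant $C'$. One cyclic convolution of integer histograms gives the distribution of $V_j\bmod p$ in $\widetilde O(n)$ time.

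A nonzero value of $V_j-t$ has $O(\ell)$ prime factors. The nonnegative excess
$$\Pr(V_j\equiv t\bmod p)-\Pr(V_j=t)$$
thus has expectation at most $1/(16n\ell)$ over $p$. By Markov's inequality, it is at most $1/(8n\ell)$ with probability at least $1/2$.

Take the minimum estimate over $O(\log(U\ell/\beta))$ independent primes. By a union bound, with probability at least $1-\beta$, all $O(U\ell)$ pairs $(j,t)$ have error at most $1/(8n\ell)$. Adding $2\ell$ such errors gives $1/(4n)$. ∎

**Proof of Lemma 13.** For a dyadic interval $X$, let $\lambda(X)=\sum_{m\in X}\lambda_m$. When this is positive, let $\tau_X$ be the distribution of $d_m$ for $m\in X$ drawn proportionally to $\lambda_m$. Sorting makes all $\tau_X$ accessible in $\widetilde O(M)$ time. For $k=0$, it suffices to compress each $\tau_I$. Assume now that $k\ge1$.

*Decomposition.* An interval $A$ belongs to $\mathcal P(m-1)$ exactly when it is a left child whose sibling $A^+$ contains $m$. Fix $I$, and put $X_A=A^+\cap I$. Then
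$$\sum_{m\in I}\lambda_m\widehat E_k(m-1,s+d_m)=\sum_AZ_k(A)\,\lambda(X_A)\,(\mu_{k,A}*\tau_{X_A})[s],\tag{10}$$
where $A$ ranges over left children with nonzero coefficient. The coefficients sum to $\Lambda(I)$, because $\sum_{A\in\mathcal P(m-1)}Z_k(A)=\binom{m-1}k$.

Call $A$ *outer* if $X_A=I$, and *inner* if $X_A=A^+\subsetneq I$. Dyadic intervals are nested or disjoint, so there are no other cases.

Approximate each convolution in (10) by Lemma 12 with $n=n_{X_A}$. Form the mixture of the resulting lists with the coefficients in (10), normalized by $\Lambda(I)$. Sort its atoms and compress it to an $n_I$-list $\nu_I$.

*Error.* The outer terms contribute at most $\Lambda(I)/n_I$, and so does the final compression.

For an inner $A=(l,r]$, the right endpoint of $A^+$ is at most $2r$. Thus $n_{A^+}\ge R|A|/(2r)$, and (6) gives
$$\frac{Z_k(A)}{n_{A^+}}\le\frac{2k}R\binom rk\le\frac{2k}R\binom{m-1}k\quad\text{for every }m\in A^+.$$
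Multiply by $\lambda_m$ and sum over inner $A$ and $m\in A^+$. Each $m$ lies in at most $h$ of the intervals $A^+$, so the inner terms contribute at most $(2kh/R)\Lambda(I)$.

*Runtime.* Each $I$ has at most $h$ outer terms, each costing $\widetilde O(n_I)$. Each interval $X$ occurs as an inner $A^+$ for at most $h$ ancestors, each time costing $\widetilde O(n_X)$. Sorting and compression add only logarithmic factors. The total is $\widetilde O(\sum_In_I)=\widetilde O(R)$. We divide the failure probability among the $O(Mh)$ calls to Lemma 12. ∎

**Proof of Theorem 6.** Build level $k$ from level $k-1$ by Lemma 13, with $\lambda_m=1$, $d_m=a_m$ and failure probability $\beta/(2K)$. Then $\Lambda(I)=Z_k(I)$, and we set $\mu_{k,I}=\nu_I$.

For $I\in\mathcal P(m)$, (6) gives $Z_k(I)/n_I\le(k/R)\binom mk$. Hence
$$\binom mk|\rho_k(m,s)|\le\sum_{I\in\mathcal P(m)}Z_k(I)\Big(\frac2{n_I}+\frac{2(k-1)h}R\Big)\le\frac{(4k-2)h}R\binom mk.$$
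An evaluation of $\widehat E_k$ takes at most $h$ binary searches. The required binomial coefficients take $O(KM)$ time to tabulate. ∎

**Proof of Lemma 7.** For $0\le j\le k$, let
$$V_j=\widehat F_j\Big(t_{j+1}-1,\ s+\sum_{u=j+1}^ka_{t_u}\Big).$$
Then $V_k=\widehat F_k(m,s)$ and $\mathbb EV_0=F_k(m,s)$.

Given $t_{j+1},\dots,t_{k+1}$, the set $\{t_1,\dots,t_j\}$ is uniform in $[t_{j+1}-1]$. So $t_j=t$ with probability $\binom{t-1}{j-1}/\binom{t_{j+1}-1}j$. The $j$th summand of $Y$ is therefore $\mathbb E[V_{j-1}-V_j\mid t_{j+1},\dots,t_{k+1}]$, and the expectations telescope.

Also, $|Y|\le\sum_{j\le k}(4j-2)h/R=2k^2h/R\le\delta$. Each of the $k$ residuals takes at most $m+1$ table evaluations. ∎

### C.4 The Main Algorithm

**Proof of Theorem 8.** Allot failure probability $\beta/3$ to all table constructions in Steps 1 and 3, and condition on their success. They take $\widetilde O(KR)=\widetilde O(K^3\varepsilon^{-2/3})$ time.

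*Near terms.* A block contains $L$ integers $m$, and each value of $|m-2K|$ occurs at most twice. Lemma 5 gives
$$Q_{i,L}\le\frac{2K}L\cdot2\sum_{d=0}^{L-1}\frac1{d+2}\le\frac{4Kh}L.$$
By (5) and Lemma 7, the mean of $\sigma_kQ_{i,L}(Y-Y')$ is the true sum over the block minus its table estimate. Its magnitude is at most $8Kh\delta/L$.

By Hoeffding's inequality, for a large constant $C''$,
$$n_L=\Big\lceil C''\,\frac{K^2h^4\delta^2}{L^2\varepsilon^2}\log\frac{6Bh}\beta\Big\rceil$$
samples give error at most $\varepsilon/(4h)$, except with probability $\beta/(3Bh)$. There are at most $h$ blocks and $B$ points. With probability at least $1-\beta/3$, every near estimate therefore has error at most $\varepsilon/4$.

The uncorrected sums and the sampling distributions cost $\widetilde O(KB^2)$. Block $(L,2L]$ concerns fewer than $2L$ points $i$, and each of its samples costs $\widetilde O(KL)$. The total is
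$$\widetilde O\Big(KB^2+\sum_LKL^2n_L\Big)=\widetilde O\big(KB^2+K^3\delta^2/\varepsilon^2\big)=\widetilde O(K^3\varepsilon^{-2/3}).$$

*Middle terms.* For $m>B\ge4K$, Lemma 5 gives $Q(m)\le4K/m^2$. For an interval $I=(l,r]$ with $l\ge B$, it follows that
$$Q(I):=\sum_{m\in I}Q(m)\le\frac{4K|I|}{lr},\qquad\frac{Q(I)}{n_I}\le\frac{4K}{BR}.$$
By Lemmas 13 and 7, a list read in Step 3 approximates the corresponding exact sum to within
$$\Big(\frac2{n_I}+\frac{2kh}R+\delta\Big)\sum_{m\in I}q_k(m).$$
Both $2kh/R$ and $2h/R$ are at most $\delta$, and $\sum_IQ(I)\le4K/B$. Summing over $k$, the two choices of $d_m$, and at most $h$ intervals bounds the error by
$$2\sum_IQ(I)\Big(\frac2{n_I}+2\delta\Big)\le\frac{8K}B\Big(\frac{2h}R+2\delta\Big)\le\frac{24K\delta}B\le\frac\varepsilon4.$$
Reading the lists for all $i<M$ takes $\widetilde O(KM)$ time.

*Far terms.* By (3), terms beyond $M'$ contribute at most $\varepsilon/8$, and $\bar q\le2K/M\le\varepsilon^{2/3}/4$.

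With true probabilities in place of frequencies, (7) equals the sum of $\Delta_i(m)$ over $\max(i,M)<m\le M'$, except that it also counts sets $T$ containing $i$. These form a fraction at most $K/M$ of the sets. They change the sum by at most $2K^2/M^2\le\varepsilon/32$.

We use the following uniform convergence bound (Li et al., 2001). For a class of sets of VC dimension $d$, a sample of size $O((d+\log(1/\beta))/\eta^2)$ estimates all their probabilities to within $\eta$, with probability at least $1-\beta$.

The events in (7) are upper-right quadrants in the plane, and this class has VC dimension 2. Apply the bound to both point sets, with $\eta=\varepsilon^{1/3}/2$ and failure probability $\beta/6$. The sampling error is then at most $2\bar q\eta\le\varepsilon/4$, simultaneously for all $i$.

Each pair $(m,T)$ needs $K$ probes. It can be drawn in $\widetilde O(K)$ time, using bisection on (3) to choose $m$. The range trees take near-linear time to build and evaluate (7) in $\widetilde O(1)$ time.

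*Total.* With probability at least $1-\beta$, every error is at most $\varepsilon(\frac14+\frac14+\frac18+\frac1{32}+\frac14)<\varepsilon$. The probed positions are $[M]$ and those drawn in Step 4, and they do not depend on the data. Repeated positions and positions beyond $N$ need no probe. ∎

### C.5 The Reduction from 3SUM

**Proof of Theorem 10.** Let the three sets lie in $[-V,V]$, with $V\ge1$. Add $4V$, $12V$ and $-16V$ to their elements, respectively. Sort the resulting $N=3n$ numbers $u_j$ by decreasing absolute value. These absolute values are distinct.

The only nonempty multiset of at most three offsets with sum zero contains each offset once. Every other such sum has magnitude at least $4V>3V$. Thus a nonempty $T$ with $|T|\le3$ has $u(T)=0$ exactly when it is a 3SUM solution.

Form two instances with $K=3$ and signed weights $a_j=4u_j$ and $a'_j=4u_j-1$. Both have decreasing weights and $W=n^{O(1)}$. Their utilities satisfy
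$$v(S)-v'(S)=\mathbb 1[\operatorname{top}_3(S)\text{ is a solution}].$$
If there is no solution, their Shapley values agree.

Otherwise, let $m$ be the largest index in any solution, and let $T$ be a solution containing $m$. Consider adding $m$ to a set $S\not\ni m$ in the game $v-v'$.

- If $S$ has at least three elements below $m$, nothing changes.
- If not, $\operatorname{top}_3(S)$ has fewer than three elements or contains an index above $m$. It is not a solution, so the marginal contribution is nonnegative.

The contribution equals $1$ whenever $S\cap[m-1]=T\setminus\{m\}$. By (1),
$$\phi_m-\phi'_m\ge\int_0^1p^2(1-p)^{m-3}\,dp=\frac2{m(m-1)(m-2)}\ge\frac2{N^3}.$$

Estimate both value vectors with $\varepsilon=1/(3N^3)$, taking coordinatewise medians of a constant number of runs to raise the success probability. When the estimates are accurate, a solution exists exactly when some pair of them differs by more than $1/N^3$. The total time is $(n+n^{3\alpha})\operatorname{polylog}n$. ∎
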